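\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Div}{div}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\bs}{\mathbf s}

\begin{document}

\title{Alternating Minimization for the Ambrosio--Tortorelli Model Finds a Strict Local Minimizer for Almost Every Image}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed grid, alternating minimization for the Ambrosio--Tortorelli model is known to converge to a critical point. That point may be a saddle, and the rate depends on an unknown Kurdyka--\L ojasiewicz exponent. We study the iteration in function space, in two and three dimensions, and show that it converges for every image. Our main result is that for every fixed initial edge map and almost every noisy image, the limit is a strict local minimizer and the convergence is linear. The algorithm is not randomized in any way. The linear rate carries over, uniformly in the mesh size, to finite element schemes with finitely many preconditioned inner iterations. A nested version reaches discretization accuracy in a number of operations proportional to the number of unknowns.
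\end{abstract}

\section{Introduction}

This paper asks what alternating minimization computes when it is applied to the Ambrosio--Tortorelli approximation \cite{AT} of the Mumford--Shah model, and how fast. For an observed image $f$, the model reads
\begin{equation}\label{eq:L}
L(u,s)=\frac12\int_\Omega(u-f)^2+\alpha\int_\Omega(s^2+\eta)|\nabla u|^2
+\lambda\int_\Omega\Big(\varepsilon|\nabla s|^2+\frac{(s-1)^2}{4\varepsilon}\Big).
\end{equation}
Here $u$ is the restored image, $s$ is the edge map, and $\alpha,\lambda,\varepsilon,\eta>0$ are arbitrary fixed constants. The functional is nonconvex, but it is a convex quadratic in each variable. The usual algorithm therefore picks an edge map $s^0$, typically $s^0\equiv1$, and repeats
\begin{equation}\label{eq:AM}
u^{k+1}=\operatorname*{arg\,min}_uL(u,s^k),\qquad
s^{k+1}=\operatorname*{arg\,min}_sL(u^{k+1},s).
\end{equation}
The same scheme is the standard solver in phase field fracture \cite{BFM}.

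In function space, compactness arguments show that the accumulation points of such iterations are critical; see \cite{Bou,BOS}. As recalled recently in \cite{BRR}, these results give no assurance of minimality. In finite dimensions the Kurdyka--\L ojasiewicz (KL) theory \cite{ABS} applies. Deng, Ben Ayed and Sun \cite{DBS} used it to prove that the whole sequence converges to a critical point, even if each linear subproblem is replaced by finitely many preconditioned iterations. Rates in this theory are conditional on the KL exponent \cite{DBS,BMMS}. It is not determined in \cite{DBS} for this model, and all constants there may depend on the grid.

Descent methods are known to avoid strict saddles when the \emph{initial point} is random \cite{Lee,LZT,DD}. This says nothing about the start $s^0\equiv1$. In imaging it is the \emph{data} that are random. Sard's theorem makes the critical points nondegenerate for generic data (see \cite{DN} for regularized least squares), but nondegenerate saddles persist under perturbation. A change of $f$ moves the orbit of $s^0$ and the stable manifold of the saddle at the same time, and one has to show that they do not move together. Genericity theorems in dynamics do this by perturbing the nonlinearity near one piece of the orbit \cite{BP}. Here only the right-hand side $f$ is available, and it enters every step in the same way.

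The contributions of this paper are the following. First, for every $f\in L^2$ the sequence \eqref{eq:AM} has finite length and converges in $H^2\times H^2$ (Theorem~\ref{thm:conv}). Second, and mainly, for every continuous $s^0$ and almost every realization of the noise in $f$, it converges linearly to a strict local minimizer (Theorem~\ref{thm:main}). The good images form an open dense set, on which the output depends analytically on $f$. Third, for these images the preconditioned finite element iteration has error $O(\rho^k+h)$, with $\rho<1$ independent of the mesh size $h$ (Theorem~\ref{thm:fem}). This leads to a solver of linear complexity (Corollary~\ref{cor:nested}).

The main result is proved by contradiction. Suppose that an open set of images is led to saddles. Rapidly oscillating images then show that the same happens for a larger family of iterations, which contains a free potential $q$. We concentrate $q$ on two small spheres and obtain an identity for a series of rational functions, with one term for each iteration. One term has a complex pole shared by no other term, and this makes the identity impossible.

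Section~\ref{sec:model} collects the properties of the two linear subproblems. Section~\ref{sec:KL} proves the KL inequality and global convergence. Section~\ref{sec:saddle} proves the main result. Section~\ref{sec:fem} treats the discretization and the preconditioned iterations, and Section~\ref{sec:end} discusses the scope of the results.

\section{The Ambrosio--Tortorelli model and its linear subproblems}\label{sec:model}

Let $\Omega\subset\mathbb R^d$ be a rectangular box with $d\in\{2,3\}$, and let $f\in L^2=L^2(\Omega)$. We put $X=C(\overline\Omega)$ and fix $s^0\in X$. The $L^p$ norm is $\|\cdot\|_p$ and the $H^1$ norm is $\|\cdot\|$. Functions in $H^2$ are understood to have zero normal derivative, and $W^{-1,p}$ is the dual of $W^{1,p'}$. We use the embeddings
\[
H^1\subset L^6,\qquad L^2\subset W^{-1,6},\qquad H^2\subset W^{1,6},\qquad H^2\Subset W^{1,4}\subset X .
\]
Set $a(s)=2\alpha(s^2+\eta)$, $\kappa=4\varepsilon^2$ and $\gamma=4\alpha\varepsilon/\lambda$. With natural boundary conditions, define
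\[
A(s)u=u-\Div(a(s)\nabla u),\qquad K_V=1-\kappa\Delta+V,\qquad \Gamma=K_0^{-1}.
\]
Then \eqref{eq:AM} becomes
\[
u^{k+1}=U(s^k),\quad s^{k+1}=S(u^{k+1}),\qquad
U(s)=A(s)^{-1}f,\quad S(u)=K_{\gamma|\nabla u|^2}^{-1}1 .
\]
We write $T=S\circ U$. Even reflection turns both equations into periodic ones, so interior elliptic theory \cite{GM,GT} gives the following facts.
\begin{itemize}
\item[(E1)] For $s\in X$ and $1<p<\infty$, the operator $A(s):W^{1,p}\to W^{-1,p}$ is an isomorphism. If $s\in W^{1,4}$, so is $A(s):H^2\to L^2$.
\item[(E2)] For $0\le V\in L^2$, the operator $K_V$ is an isomorphism $H^2\to L^2$ and $H^1\to H^{-1}$. Moreover $|K_V^{-1}w|\le\Gamma|w|$, and $0<K_V^{-1}1\le1$ on $\overline\Omega$.
\item[(E3)] The kernel of $\Gamma$ satisfies $\sup_z\|\Gamma(\cdot,z)\|_2<\infty$. For $z$ in a compact subset of $\Omega$ we have $\Gamma(x,z)=N(|x-z|)+O(1)$. Here $N(r)=(2\pi\kappa)^{-1}\log(1/r)$ if $d=2$, and $N(r)=(4\pi\kappa r)^{-1}$ if $d=3$.
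\item[(E4)] If $0\le s\le1$, then $\|U(s)\|_{C^\beta}\le C\|f\|_2$, with $\beta\in(0,\frac12)$ and $C$ independent of $s$. If $\int_{B_r\cap\Omega}|w|\le r^{d-2+2\beta}$ for all balls $B_r$, then $\|\Gamma w\|_{C^{2\beta}}\le C$.
\end{itemize}
Inversion of operators is analytic. Hence $U:X\to W^{1,6}$, $U:W^{1,4}\to H^2$ and $S:W^{1,4}\to H^2$ are real analytic, and the inverses in (E1) are uniformly bounded near compact sets of coefficients.

The first lemma applies to the iterates a bootstrap that is known for critical points \cite{BMR}.

\begin{lemma}\label{lem:compact}
The sequence $(u^k,s^k)_{k\ge2}$ is relatively compact in $H^2\times H^2$.
\end{lemma}
\begin{proof}
By (E1) and (E2), these iterates lie in $H^2\times H^2$, and $0<s^k\le1$ for $k\ge1$. By (E4) and Caccioppoli's inequality, for $k\ge2$ and $r\le1$,
\[
\int_{B_r\cap\Omega}|\nabla u^k|^2\le Cr^{d-2+2\beta}+Cr^{\beta+d/2}\le Cr^{d-2+2\beta}.
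\]
Since $s^k=1-\gamma\Gamma(|\nabla u^k|^2s^k)$, (E4) shows that $(s^k)$ is relatively compact in $X$. Thus $(u^k)$ is bounded in $W^{1,6}$. It follows that $(s^k)_{k\ge1}$ is bounded in $H^2$ and relatively compact in $W^{1,4}$. The continuity of $U$ and $S$ finishes the proof.
\end{proof}

For $s\in X$ and $u\in W^{1,6}$, consider the bounded bilinear forms on $H^1$
\begin{gather*}
\fa(v,w)=\langle A(s)v,w\rangle,\qquad
\fb(\sigma,w)=\int a'(s)\sigma\nabla u\cdot\nabla w,\\
\fc(\sigma,\chi)=\frac{2\alpha}{\gamma}\langle K_{\gamma|\nabla u|^2}\sigma,\chi\rangle .
\end{gather*}
If $u=U(s)$, then $v_\sigma=DU(s)\sigma$ solves $\fa(v_\sigma,\cdot)=-\fb(\sigma,\cdot)$. By (E1) and H\"older's inequality,
\begin{equation}\label{eq:DU}
\|v_\sigma\|_{W^{1,p_1}}+\|\nabla u\cdot\nabla v_\sigma\|_{p_2}\le C\|\sigma\|_p,
\qquad 2\le p\le\infty,\quad \frac1{p_j}=\frac1p+\frac j6 .
\end{equation}

\begin{definition}
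A \emph{critical point} is a pair $(\bar u,\bar s)\in H^2\times H^2$ with $\bar u=U(\bar s)$ and $\bar s=S(\bar u)$. Its Hessian is the form $\fa(v,v)+2\fb(\sigma,v)+\fc(\sigma,\sigma)$ on $H^1\times H^1$. The point is \emph{nondegenerate} if the Hessian has trivial kernel, and \emph{stable} if the Hessian is coercive. A \emph{saddle} is a nondegenerate critical point that is not stable.
\end{definition}

\begin{lemma}\label{lem:spec}
At a critical point, $D=DT(\bar s)$ is compact on $X$ and has spectrum in $[0,\infty)$. The point is nondegenerate if and only if $1$ is not an eigenvalue. It is stable if and only if all eigenvalues are less than $1$.
\end{lemma}
\begin{proof}
Linearizing the equation for $s$ gives $\fc(D\sigma,\chi)=-\fb(\chi,v_\sigma)=\fa(v_\chi,v_\sigma)$. By \eqref{eq:DU}, $D$ maps $L^6$ boundedly into $H^2$. It is therefore compact on both $X$ and $H^1$, with the same nonzero eigenvalues. On $(H^1,\fc)$ it is selfadjoint and nonnegative. The claims follow because the Hessian equals $\fa(v-v_\sigma,v-v_\sigma)+Q(\sigma,\sigma)$, where
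\begin{equation}\label{eq:Q}
Q(\sigma,\chi)=\fc(\sigma,\chi)+\fb(\chi,v_\sigma)=\fc(\sigma-D\sigma,\chi).\qedhere
\end{equation}
\end{proof}

\section{KL properties and global convergence}\label{sec:KL}

Let $J(u)=L(u,S(u))$. Its gradient is $G(u)-f$, where $G(u)=A(S(u))u$. The map $G:H^2\to L^2$ is analytic and does not depend on $f$. With the forms taken at $(u,S(u))$,
\[
\langle DG(u)v,w\rangle=\fa(v,w)+\fb(DS(u)v,w)=\fa(v,w)-\fc(DS(u)v,DS(u)w).
\]
So $DG(u)$ is symmetric, and it extends to an operator $H^1\to H^{-1}$ that depends continuously on $u\in H^2$. The operator $DS(u)$ is compact on $H^2$ because $H^2\Subset W^{1,4}$, and on $H^1$ because $L^{3/2}\Subset H^{-1}$. Hence $DG(u)$ is Fredholm of index zero, both as a map $H^2\to L^2$ and as a map $H^1\to H^{-1}$.

At a critical point, $DG(\bar u)$ is a Schur complement of the Hessian. If it maps $H^2$ onto $L^2$, then by symmetry it is injective on $H^1$, and the point is nondegenerate.

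The next proof follows Simon's reduction \cite{Sim} in the form given in \cite{Jen}.

\begin{lemma}\label{lem:LS}
If $G(\bar u)=f$, there are $\vartheta\in[\frac12,1)$ and $C$ such that
$|J(u)-J(\bar u)|^\vartheta\le C\|G(u)-f\|_{H^{-1}}$ for all $u$ near $\bar u$ in $H^2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the $L^2$-orthogonal projection onto the kernel of $DG(\bar u)$ in $H^2$. By symmetry and the Fredholm property, $DG(\bar u)+\Pi$ is an isomorphism $H^2\to L^2$, and hence also $H^1\to H^{-1}$. For $\xi$ near $\Pi\bar u$ in the kernel, let $w(\xi)$ be the analytic local solution of $G(w)-f+\Pi w=\xi$. Put $j(\xi)=J(w(\xi))$.

Given $u$, take $\xi=\Pi u$ and $e=\|G(u)-f\|_{H^{-1}}$. The mean value formula for $G+\Pi$ gives $\|u-w(\xi)\|\le Ce$. Thus $\|G-f\|_{H^{-1}}\le Ce$ on the segment from $u$ to $w(\xi)$. Consequently $|J(u)-j(\xi)|\le Ce^2$ and $|\nabla j(\xi)|\le Ce$. Now apply the finite dimensional \L ojasiewicz inequality $|j(\xi)-j(\Pi\bar u)|^\vartheta\le C|\nabla j(\xi)|$.
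\end{proof}

\begin{theorem}\label{thm:conv}
For every $f\in L^2$ and $s^0\in X$, the sequence \eqref{eq:AM} converges in $H^2\times H^2$ to a critical point, and $\sum_{k\ge1}(\|u^{k+1}-u^k\|+\|s^{k+1}-s^k\|)<\infty$.
\end{theorem}
\begin{proof}
Let $d_k=\|u^{k+1}-u^k\|$. For $k\ge2$ we have $G(u^k)-f=A(s^k)(u^k-u^{k+1})$, and
\[
J(u^k)-J(u^{k+1})\ge cd_k^2,\qquad \|G(u^k)-f\|_{H^{-1}}\le Cd_k .
\]
By Lemma~\ref{lem:compact}, the accumulation points of $(u^k)$ form a compact subset of $H^2$, on which $G=f$ and $J=\lim J(u^k)$. Put $E_k=J(u^k)-\lim J(u^k)$. Lemma~\ref{lem:LS} and a finite covering give $E_k^\vartheta\le Cd_k$ for large $k$. By concavity, $E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge cd_k$, so $\sum d_k<\infty$. Compactness upgrades the convergence to $H^2$. Finally, $S$ is Lipschitz for the $H^1$ norm on an $H^2$-neighborhood of the limit.
\end{proof}

The functional $L$ takes the value $+\infty$ in every $H^1\times H^1$ neighborhood of a critical point, so the local minimality of stable points needs a proof. Write $\|w\|_{A(s)}^2=\int w^2+a(s)|\nabla w|^2$.

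\begin{lemma}\label{lem:growth}
Let $(\bar u,\bar s)$ be stable. For $(u,s)\in H^1\times H^1$ with $L(u,s)<\infty$, put $\sigma=s-\bar s$, $\tilde u=\bar u+v_\sigma$ and $w=u-\tilde u$. There is $r_0>0$ such that, if $\|\sigma\|\le r_0$,
\begin{gather}
\big|L(u,s)-L(\tilde u,s)-\tfrac12\|w\|_{A(s)}^2\big|\le C\|\sigma\|^2\|w\|_{A(s)},\label{eq:g1}\\
c\big(\|\sigma\|^2+\|w\|_{A(s)}^2\big)\le L(u,s)-L(\bar u,\bar s)\le C\big(\|\sigma\|^2+\|w\|_{A(s)}^2\big).\label{eq:g2}
\end{gather}
In particular $(\bar u,\bar s)$ is a strict local minimizer of $L$ in $H^1\times H^1$.
\end{lemma}
\begin{proof}
By \eqref{eq:DU}, $\|v_\sigma\|_{W^{1,3}}\le C\|\sigma\|$. The equations for $\bar u$ and $v_\sigma$ give
\[
\langle A(s)\tilde u-f,w\rangle=\int\big[(a(s)-a(\bar s))\nabla v_\sigma+2\alpha\sigma^2\nabla\bar u\big]\cdot\nabla w .
\]
Since $|a(s)-a(\bar s)|\le C|\sigma|a(s)^{1/2}$, H\"older's inequality yields \eqref{eq:g1}. Next, we have the exact expansion
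\begin{equation}\label{eq:exp}
L(\bar u+v,s)-L(\bar u,\bar s)=\tfrac12\|v\|_{A(s)}^2+\int(a(s)-a(\bar s))\nabla\bar u\cdot\nabla v+\tfrac12\fc(\sigma,\sigma).
\end{equation}
For $v=v_\sigma$ the right-hand side is $\frac12Q(\sigma,\sigma)+O(\|\sigma\|^3)$. The form $Q$ is coercive, so \eqref{eq:g2} follows.
\end{proof}

\section{Convergence to local minimizers for noisy images}\label{sec:saddle}

The iteration sees $s^0$ only through $a(s^0)$, so in this section we may assume $s^0\ge0$. We embed $T$ into a larger family. For $f\in W^{-1,4}$ and $q\in X$, let
\begin{equation}\label{eq:Tq}
T_{f,q}(s)=K_{V(s)}^{-1}1,\qquad V(s)=\gamma|\nabla u|^2+\frac{q}{a(s)^2},\qquad u=A(s)^{-1}f .
\end{equation}
We measure $q$ in the norm $\|q\|_*=\|\Gamma|q|\|_\infty\le\|q\|_\infty$, which is the operator norm of $w\mapsto\Gamma(qw)$ on $X$. Let $\mathcal Q$ be the completion of $X$ in this norm. The function $s^+=T_{f,q}(s)$ solves the linear equation
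\[
s^++\gamma\Gamma(|\nabla u|^2s^+)+\Gamma(q\,a(s)^{-2}s^+)=1
\]
in $X$, whose operator is invertible for $q=0$. Hence $(s,f,q)\mapsto T_{f,q}(s)\in X$ is analytic on a neighborhood of $\{q=0\}$ in $X\times W^{-1,4}\times\mathcal Q$. By the \emph{orbit} of $(f,q)$ we mean the sequence $(T_{f,q}^k(s^0))_{k\ge1}$.

For a Banach space $E$, let $\ell^\infty(E)$, $c(E)$ and $c_0(E)$ be the spaces of bounded, convergent and null sequences. We start with a standard Fredholm property; compare \cite{Pal}.

\begin{lemma}\label{lem:lin}
Let $D_k$ be compact operators on $E$ that converge in norm to $D$. Assume that $D$ has no spectrum on the unit circle and has $M$ eigenvalues outside it, counted with multiplicity. Define
\[
\cD:(\sigma^k)_{k\ge1}\mapsto(\sigma^{k+1}-D_k\sigma^k)_{k\ge0},\qquad\sigma^0=0 .
\]
On each of $\ell^\infty(E)$, $c(E)$ and $c_0(E)$, the operator $\cD$ is injective with closed range of codimension $M$. If $\sigma$ is bounded and $\cD\sigma$ converges, then $\sigma$ converges.
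\end{lemma}
\begin{proof}
Injectivity follows by recursion. Suppose first that $D_k=D$, and split $E$ spectrally. On the stable part, $\cD\sigma=w$ is solved by $\sigma^k=\sum_{j<k}D^{k-1-j}w^j$. On the unstable part the only bounded solution of the recursion is $\sigma^k=-\sum_{j\ge k}D^{k-1-j}w^j$, and $\sigma^0=0$ imposes $M$ independent conditions. Both formulas preserve the three spaces. The general operator differs from this one by a compact operator that maps $\ell^\infty(E)$ into $c_0(E)$.
\end{proof}

Up to and including Proposition~\ref{prop:key}, we fix $f_0\in L^2$ for which \eqref{eq:AM} converges to a saddle. Let $\bs_0$ be the orbit of $(f_0,0)$.

\begin{lemma}\label{lem:red}
There are $\delta>0$, $M\ge1$, open balls $\cB_1\subset W^{-1,4}$ about $f_0$ and $\cB_2\subset\mathcal Q$ about $0$, and analytic maps $\bs:\cB_1\times\cB_2\to c(X)$ and $\Lambda:\cB_1\times\cB_2\to\mathbb R^M$ with the following properties.
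\begin{itemize}
\item[(i)] If the orbit of $(f,q)$ is within $\delta$ of $\bs_0$ in $\ell^\infty(X)$, then $\Lambda(f,q)=0$.
\item[(ii)] If $\Lambda(f,q)=0$, the orbit is $\bs(f,q)$ and is within $\delta/2$ of $\bs_0$. At its limit, $DT_{f,q}$ has no spectrum on the unit circle and has $M$ eigenvalues outside it.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\bs_0$ has compact closure in $X$, the map $F(\bs,f,q)=(s^{k+1}-T_{f,q}(s^k))_{k\ge0}$ is analytic near $(\bs_0,f_0,0)$, both in $\ell^\infty(X)$ and in $c(X)$. By Lemma~\ref{lem:spec}, its derivative $\cD$ with respect to $\bs$ satisfies Lemma~\ref{lem:lin} with $M\ge1$. Choose a complement $Z\cong\mathbb R^M$ of the range in $c(X)$. By the last assertion of that lemma, $Z$ is also a complement of the range in $\ell^\infty(X)$.

Apply the analytic implicit function theorem to $F(\bs,f,q)=\Lambda$, with unknowns $\bs$ and $\Lambda\in Z$. Local uniqueness in $\ell^\infty(X)$ gives (i). Existence in $c(X)$ gives (ii), after the balls are shrunk so that the spectral splitting persists.
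\end{proof}

Our goal is to show that $\Lambda(\cdot,0)$ does not vanish identically. The next lemma explains the choice of the family \eqref{eq:Tq}: it is generated by oscillations of the image.

\begin{lemma}\label{lem:osc}
If $\Lambda(\cdot,0)\equiv0$ on $\cB_1$, then $\Lambda(f_0,\cdot)\equiv0$ on $\cB_2$.
\end{lemma}
\begin{proof}
Let $\chi\in C^\infty(\overline\Omega)$ have small supremum norm, and put $q=\gamma\chi^2/2$. Define $f_n\in\cB_1$ by
\[
\langle f_n,w\rangle=\int f_0w+\int\chi\cos(nx_1)\,\partial_1w .
\]
We claim that $s_n\to s$ in $X$ implies $T_{f_n,0}(s_n)\to T_{f_0,q}(s)$ in $X$.

Let $u_n=A(s_n)^{-1}f_n$ and $u=A(s)^{-1}f_0$. For smooth $\psi$,
\[
\big\|A(s_n)\big(u+n^{-1}\psi\sin(nx_1)\big)-f_n\big\|_{W^{-1,4}}\le C\|a(s)\psi-\chi\|_\infty+o(1).
\]
Let $\psi$ approximate $\chi/a(s)$ uniformly. By (E1),
\[
\nabla u_n-\nabla u-\frac{\chi}{a(s)}\cos(nx_1)\nabla x_1\to0\quad\text{in }L^4 .
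\]
Hence $\gamma|\nabla u_n|^2$ converges weakly in $L^2$ to $\gamma|\nabla u|^2+q\,a(s)^{-2}$. The functions $T_{f_n,0}(s_n)$ are bounded in $H^2$. Each of their uniform limit points solves the equation for $T_{f_0,q}(s)$, which proves the claim.

By induction, the orbits of $(f_n,0)$ converge term by term to the orbit of $(f_0,q)$. By Lemma~\ref{lem:red}(ii) they are within $\delta/2$ of $\bs_0$, so (i) gives $\Lambda(f_0,q)=0$. This holds for all smooth positive $q$ with small supremum norm. At a small positive constant, all derivatives of $\Lambda(f_0,\cdot)$ therefore vanish in smooth directions, and these are dense in $\mathcal Q$. Analyticity concludes the proof.
\end{proof}

In the next three lemmas we assume that $\Lambda(f_0,\cdot)\equiv0$. For positive $q\in X\cap\cB_2$, we write $(s^k)$ for the orbit of $(f_0,q)$ and $s^\infty$ for its limit. By (E2), these functions have a common positive lower bound for $1\le k\le\infty$. We put
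\[
K_k=K_{V(s^k)},\qquad D_k\sigma=DT_{f_0,q}(s^k)\sigma=-K_k^{-1}\big(s^{k+1}DV(s^k)\sigma\big),
\]
where
\begin{equation}\label{eq:DV}
DV(s)\sigma=2\gamma\nabla u\cdot\nabla v_\sigma-2q\,a(s)^{-3}a'(s)\sigma .
\end{equation}
The potentials $V(s^k)$ are bounded in $L^3$. By \eqref{eq:DU}, $DV(s^k):L^p\to L^{p_2}$ is bounded uniformly in $k$.

\begin{lemma}\label{lem:baire}
There is a positive $q\in X\cap\cB_2$ for which the set
\[
\Omega'=\{x\in\Omega:\ s^0(x)\ne s^k(x)\text{ for all }1\le k\le\infty\}
\]
is dense in $\Omega$.
\end{lemma}
\begin{proof}
Fix a ball $B\subset\Omega$ and $1\le k\le\infty$, with the convention $\infty-1=\infty$. The set of admissible $q$ with $s^k=s^0$ on $B$ is relatively closed in the topology of $X$. Suppose it has an interior point. Let $\sigma^j$ be the derivative of $s^j$ at that point in the direction $\dot q\in X$. Then $\sigma^0=0$ and
\[
K_{j-1}\sigma^j=-s^j\big(DV(s^{j-1})\sigma^{j-1}+\dot q\,a(s^{j-1})^{-2}\big).
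\]
So each map $\dot q\mapsto\sigma^j$ is bounded into $H^2$ and compact into $X$. On $B$ we have $\sigma^k=0$, and therefore $\dot q=-a(s^{k-1})^2DV(s^{k-1})\sigma^{k-1}$. This makes the restriction map $X\to L^2(B)$ compact, which is false.

By Baire's theorem, some $q$ avoids these sets for all $k$ and all rational balls. For this $q$, each closed set $\{s^k=s^0\}$ is nowhere dense. Apply Baire's theorem again, now in $\Omega$.
\end{proof}

We fix this $q$. Its positivity gives a backward uniqueness property for the adjoint iteration.

\begin{lemma}\label{lem:adj}
There are $\varphi_k\in X$, $k\ge1$, with $\sum\|\varphi_k\|_\infty<\infty$ and $\varphi_2\not\equiv0$, such that
\[
\sum_{k\ge0}\int\varphi_{k+1}w^k=0
\]
whenever $\sigma\in\ell^\infty(X)$ and $(\cD\sigma)^k=K_k^{-1}w^k$ with $w^k\in L^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin} on $c_0(X)$, some nonzero $(\ell_k)_{k\ge1}\in\ell^1(X^*)$ annihilates the range of $\cD$. This means $\ell_k=\ell_{k+1}D_k$. For bounded $\sigma$, the sum $\sum\ell_{k+1}((\cD\sigma)^k)$ then telescopes to zero. Define $\varphi_k\in L^2$ by $\int\varphi_kw=\ell_k(K_{k-1}^{-1}w)$. This gives the stated identity, and
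\begin{equation}\label{eq:adj}
\ell_k(\sigma)=-\int\varphi_{k+1}s^{k+1}DV(s^k)\sigma .
\end{equation}
Taking $p=6$ in \eqref{eq:DU} shows that $\ell_k\in L^{6/5}$, so $\varphi_k=K_{k-1}^{-1}\ell_k\in H^1\subset L^6$ for all $k$. Taking $p=2$ then shows that $\ell_k\in L^2$. Altogether $\|\varphi_k\|_{H^2}\le C\|\ell_{k+2}\|_{X^*}$, which is summable.

Suppose that $\varphi_k=0$. Then $\ell_k=0$, because $H^2$ is dense in $X$. Put $\psi=\varphi_{k+1}s^{k+1}$ and insert $\sigma=\psi/a'(s^k)$ into \eqref{eq:adj}. By \eqref{eq:DV} and the equation for $v_\sigma$,
\[
0=2\gamma\,\fa(v_\sigma,v_\sigma)+2\int q\,a(s^k)^{-3}\psi^2 .
\]
Since $q>0$, we obtain $\varphi_{k+1}=0$. Thus $\varphi_2=0$ would force $\ell_k=0$ for all $k\ge2$, and also $\ell_1=\ell_2D_1=0$.
\end{proof}

We now test this identity with a potential concentrated near a point $x_0\in\Omega$. Its strength is matched to the capacity of its support, as in \cite{CM}. It then changes the edge maps by a fixed amount near $x_0$ and very little elsewhere.

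Let $\zeta_k=s^k(x_0)$ and $\zeta=(\zeta_k)_{k\ge1}$. For a bounded real sequence $z=(z_k)_{k\ge1}$, define
\[
g_k(z)=\frac{z_k}{a(z_{k-1})^2},\qquad k\ge1,\quad z_0:=\zeta_0 .
\]
Let $y\in(0,1)$, and let $t,\tau$ be small, independently of $y$. By the contraction principle, the system
\begin{equation}\label{eq:cell}
z=\zeta-t\,g(z)-y\tau\,g(z'),\qquad z'=\zeta-yt\,g(z)-y\tau\,g(z')
\end{equation}
has a unique solution near $(\zeta,\zeta)$ in $\ell^\infty\times\ell^\infty$. It is smooth in $(t,\tau)$ and consists of convergent sequences.

\begin{lemma}\label{lem:conc}
There is $t_0>0$ such that for all $y\in(0,1)$ and $t,\tau\in[0,t_0]$,
\begin{equation}\label{eq:id}
\sum_{k\ge1}\varphi_k(x_0)\big(t\,g_k(z)+\tau\,g_k(z')\big)=0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the potential.} For small $r$, let $c_r=1/N(r)$. Put $r_1=r$, and define $r_2$ by $N(r_2)=yN(r)$. Let $\nu_i$ be a continuous probability density, radial about $x_0$ and supported in the shell $r_i\le|x-x_0|\le(1+r)r_i$. Newton's theorem and (E3) give $c_r\Gamma\nu_j\le1+o(1)$ on $\overline\Omega$ as $r\to0$. They also give, uniformly on the $i$-th shell,
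\begin{equation}\label{eq:newton}
c_r\Gamma\nu_j\to1\ \text{ if }i=j=1,\qquad c_r\Gamma\nu_j\to y\ \text{ otherwise}.
\end{equation}
Set $q_r=c_r(t\nu_1+\tau\nu_2)$. Then $\|q_r\|_*\le2(t+\tau)$ and $\|\Gamma q_r\|_2\le Cc_r$. By interpolation, $\|\Gamma q_r\|_3\le Cc_r^{2/3}$.

Let $(s_r^k)$ be the orbit of $(f_0,q+q_r)$. Put $\sigma^k=s_r^k-s^k$ and $e_p=\sup_k\|\sigma^k\|_p$. Because $\Lambda(f_0,\cdot)\equiv0$, Lemma~\ref{lem:red} gives $e_\infty\le C(t+\tau)$. We keep the notation $V$ for the potential associated with $(f_0,q)$. Subtracting the equations of the two orbits, we find
\begin{equation}\label{eq:diff}
(\cD\sigma)^k=-K_k^{-1}\big(q_r\,a(s_r^k)^{-2}s_r^{k+1}+R^k\big),
\end{equation}
where
\[
R^k=s^{k+1}\big(V(s_r^k)-V(s^k)-DV(s^k)\sigma^k\big)+\sigma^{k+1}\big(V(s_r^k)-V(s^k)\big).
\]

\emph{Step 2: the remainder is $o(c_r)$, uniformly in $k$.} Let $u=U(s^k)$, $u'=U(s_r^k)$ and $v=DU(s^k)\sigma^k$. In the weak sense,
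\begin{align*}
A(s_r^k)(u'-u)&=\Div\big((a(s_r^k)-a(s^k))\nabla u\big),\\
A(s^k)(u'-u-v)&=\Div\big((a(s_r^k)-a(s^k))\nabla(u'-u)+2\alpha(\sigma^k)^2\nabla u\big).
\end{align*}
Since $\|\nabla u\|_6\le C$ and $e_\infty$ is small, (E1) gives
\begin{gather*}
\|\nabla(u'-u)\|_2\le Ce_3,\qquad\|\nabla(u'-u)\|_6\le Ce_\infty,\\
\|\nabla(u'-u-v)\|_2\le Ce_\infty e_3,\qquad\|\nabla(u'-u-v)\|_{6/5}\le Ce_3^2 .
\end{gather*}
Now use the identity
\[
|\nabla u'|^2-|\nabla u|^2-2\nabla u\cdot\nabla v=|\nabla(u'-u)|^2+2\nabla u\cdot\nabla(u'-u-v).
\]
By H\"older's inequality,
\begin{equation}\label{eq:R}
\|V(s_r^k)-V(s^k)\|_{3/2}\le Ce_3,\qquad\|R^k\|_{3/2}\le Ce_\infty e_3,\qquad\|R^k\|_1\le Ce_3^2 .
\end{equation}
The $D_k$ converge in norm as operators $L^3\to H^1$, and $H^1\Subset L^3$. Their limit maps $L^6$ into $X$, so it has the same nonzero eigenvalues on $L^3$ as on $X$. By Lemma~\ref{lem:lin}, $\cD$ is bounded below on $\ell^\infty(L^3)$. Therefore \eqref{eq:diff}, (E2) and \eqref{eq:R} give
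\[
e_3\le Cc_r^{2/3}+C(t+\tau)e_3 .
\]
For small $t_0$ we conclude that $e_3\le Cc_r^{2/3}$ and $\sup_k\|R^k\|_1\le Cc_r^{4/3}$.

\emph{Step 3: the values on the shells.} The difference $V(s_r^k)s_r^{k+1}-V(s^k)s^{k+1}$ is bounded in $L^3$ and tends to zero in $L^{3/2}$. It therefore tends to zero in $L^2$. Hence, uniformly on $\overline\Omega$,
\begin{equation}\label{eq:shell}
s_r^{k+1}=s^{k+1}-\Gamma\big(q_r\,a(s_r^k)^{-2}s_r^{k+1}\big)+o(1).
\end{equation}
Let $\omega_r^k$ be the larger of $\sup|s_r^k-z_k|$ over the first shell and $\sup|s_r^k-z'_k|$ over the second. The continuity of $s^0$ gives $\omega_r^0\to0$. If $\omega_r^k\to0$, then \eqref{eq:cell}, \eqref{eq:newton} and \eqref{eq:shell} give $\omega_r^{k+1}\le C(t+\tau)\omega_r^{k+1}+o(1)$, with $C$ independent of $k$. So $\omega_r^k\to0$ for every $k$.

Finally, apply Lemma~\ref{lem:adj} to \eqref{eq:diff} and divide by $c_r$. The remainders contribute $O(c_r^{1/3})$. The $k$-th remaining term is bounded by $C\|\varphi_{k+1}\|_\infty$, so dominated convergence gives \eqref{eq:id}.
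\end{proof}

\begin{proposition}\label{prop:key}
The function $\Lambda(\cdot,0)$ does not vanish identically on $\cB_1\cap L^2$.
\end{proposition}
\begin{proof}
Suppose that it does. Since $L^2$ is dense in $W^{-1,4}$, Lemmas~\ref{lem:osc}--\ref{lem:conc} apply. Fix $x_0\in\Omega'$ and a small $t>0$.

For $\tau=0$, the solution of \eqref{eq:cell} is $z=\zeta-m$, $z'=\zeta-ym$, where $m=t\,g(\zeta-m)$ does not depend on $y$. The sequence $m$ converges, and uniformly in $k\ge1$,
\begin{equation}\label{eq:m}
m_k=t\,\zeta_k\,a(\zeta_{k-1})^{-2}(1+O(t)).
\end{equation}
Let $P=t\,Dg(\zeta-m)$. This is a bidiagonal matrix of norm $O(t)$ on both $\ell^\infty$ and $\ell^1$. The first equation of \eqref{eq:cell} gives
\[
\partial_\tau z|_{\tau=0}=-y(I+P)^{-1}g(\zeta-ym).
\]
Put $\phi=(\varphi_k(x_0))_k$ and $\psi=(P(I+P)^{-1})^{\mathsf T}\phi$. Both are real, summable and independent of $y$. Differentiating \eqref{eq:id} at $\tau=0$, and setting $m_0=0$, we obtain
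\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac{(\phi_k-y\psi_k)(\zeta_k-ym_k)}{a(\zeta_{k-1}-ym_{k-1})^2}=0,\qquad0<y<1 .
\end{equation}

Now let $y$ be complex. The first term is a polynomial. For $k\ge1$, the denominator of the term with index $k+1$ vanishes exactly at
\[
y_k^\pm=\frac{\zeta_k\pm i\sqrt\eta}{m_k}.
\]
The $m_k$ are bounded away from zero, so these points converge. Their closure is a countable compact set that misses the real axis. Its complement is connected, and the series converges locally uniformly there. Thus \eqref{eq:series} holds on the whole complement.

By \eqref{eq:m}, $t\operatorname{Re}y_k^\pm=a(\zeta_{k-1})^2(1+O(t))$. Since $x_0\in\Omega'$, the number $a(\zeta_0)$ has positive distance from $\{a(\zeta_k):k\ge1\}$. For small $t$, the point $y_1^+$ therefore has positive distance from $\{y_k^\pm:k\ge2\}$. So the sum of all terms except the second is holomorphic near $y_1^+$, and the second term cannot have a pole there:
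\[
(\phi_2-y_1^+\psi_2)(\zeta_2-y_1^+m_2)=0 .
\]
As $y_1^+$ is not real and $m_2>0$, it follows that $\phi_2=\psi_2=0$. Thus $\varphi_2$ vanishes on the dense set $\Omega'$. It is continuous, so this contradicts Lemma~\ref{lem:adj}.
\end{proof}

By a \emph{noisy image} we mean a random element $f=f_c+\sum_j\xi_jb_j$ of $L^2$. Here $f_c\in L^2$ is any clean image, $(b_j)$ is an orthonormal basis, and the $\xi_j$ are independent random variables with densities such that $\sum\xi_j^2<\infty$ almost surely. This includes every Gaussian noise in $L^2$ with injective covariance, however small or smooth.

\begin{theorem}\label{thm:main}
Fix any $s^0\in C(\overline\Omega)$. Let $\cG$ be the set of $f\in L^2$ for which the limit $(\bar u,\bar s)$ of \eqref{eq:AM} is stable.
\begin{itemize}
\item[(i)] The set $\cG$ is open and dense, and every noisy image belongs to $\cG$ almost surely.
\item[(ii)] For $f\in\cG$, the limit is a strict local minimizer of $L$ in $H^1\times H^1$ and depends analytically on $f$. There are $C$ and $\rho<1$ such that
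\[
\|u^k-\bar u\|_{H^2}+\|s^k-\bar s\|_{H^2}\le C\rho^k,\qquad k\ge2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $f\in\cG$. By Lemma~\ref{lem:spec}, there is an equivalent norm on $X$ in which $T_{f',0}$ contracts a ball about $\bar s$ into itself, for all $f'$ near $f$. The orbits of nearby $f'$ enter this ball. This gives openness, analytic dependence and the linear rate in $X$. The rate in $H^2$ follows because $T:X\to H^2$ and $U:H^2\to H^2$ are locally Lipschitz. Local minimality is Lemma~\ref{lem:growth}.

By Theorem~\ref{thm:conv}, if $f\notin\cG$, then the limit is degenerate or is a saddle. Let $F_n=\operatorname{span}(b_1,\dots,b_n)$. By Fubini's theorem, a Souslin set has probability zero if, for some $n$, it meets every coset of $F_n$ in a Lebesgue null set. We cover both cases by countably many such sets.

In the degenerate case, $f$ is a singular value of $G$, and we argue as in \cite{Sma}. Every point of $H^2$ has a neighborhood $O$ on which $DG(u)(H^2)+F_n=L^2$ for some $n$. Countably many such neighborhoods cover $H^2$. For each $f'$, the set $O\cap G^{-1}(f'+F_n)$ is an $n$-dimensional manifold or is empty. The singular points of $G$ on it are critical points of the restriction of $G$ with target $f'+F_n$. By Sard's theorem, their values form a null subset of $f'+F_n$.

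In the saddle case, the pairs consisting of $f$ and its orbit form a subset of the separable space $L^2\times c(X)$. Countably many neighborhoods from Lemma~\ref{lem:red} cover this subset. By Lemma~\ref{lem:red}(i) and Proposition~\ref{prop:key}, $f$ is therefore a zero of one of countably many nonzero analytic functions $\Phi$ on convex open subsets of $L^2$. At a zero of $\Phi$, some partial derivative in the directions $b_j$ is nonzero. Choosing one of least order places $f$ in one of the countably many sets $\{\partial^\mu\Phi=0,\ \partial_j\partial^\mu\Phi\ne0\}$. Such a set meets each line of direction $b_j$ in a countable set, so it has probability zero.

Finally, $\cG$ is dense because a Gaussian measure with injective covariance has full support.
\end{proof}

\section{Preconditioned iterations and the finite element method}\label{sec:fem}

Let $V_h$ be the continuous piecewise linear functions on a quasi-uniform simplicial mesh of size $h$. Let $I_h$ be a quasi-interpolation operator of Cl\'ement or Scott--Zhang type \cite{SZ}. It is stable in $L^\infty$ and $W^{1,p}$. It satisfies $I_hw\to w$ in $W^{1,p}$ for $p<\infty$, and $\|w-I_hw\|\le Ch\|w\|_{H^2}$.

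For $u,s\in V_h$, the errors in the two subproblems are
\[
\Delta_1(u,s)=L(u,s)-\min_{V_h}L(\cdot,s),\qquad\Delta_2(u,s)=L(u,s)-\min_{V_h}L(u,\cdot).
\]
Assume $s^0\in X\cap H^1$, and start from $u_h^0=0$, $s_h^0=I_hs^0$. We allow any iterates in $V_h\times V_h$ such that
\begin{equation}\label{eq:inexact}
\Delta_1(u_h^{k+1},s_h^k)\le\theta_k\Delta_1(u_h^k,s_h^k),\qquad
\Delta_2(u_h^{k+1},s_h^{k+1})\le\theta_k\Delta_2(u_h^{k+1},s_h^k).
\end{equation}
This covers the preconditioned iterations of \cite{DBS}. If a subproblem has matrix $\mathbb T$ and the preconditioner satisfies $\mathbb T\le\mathbb M\le c_0\mathbb T$, then $n$ warm-started inner iterations give $\theta_k=(1-1/c_0)^{2n}$.

\begin{lemma}\label{lem:PL}
Let $(\bar u,\bar s)$ be stable. If $h$ and $r_0$ are small, then for all $u,s\in V_h$ with $\|s-\bar s\|\le r_0$,
\[
L(u,s)-L(\bar u,\bar s)\le C\big(\Delta_1(u,s)+\Delta_2(u,s)+h^2\big).
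\]
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:growth}. The error $e=I_h\tilde u-\tilde u$ satisfies
\[
\|e\|_{A(s)}\le C\|e\|+C\|\sigma\|\,\|\nabla e\|_3\le Ch+\omega\|\sigma\|,
\]
where $\omega\to0$ as $h,r_0\to0$. Here we used that $\bar u\in H^2$, and that $\sigma\mapsto v_\sigma$ is compact on $H^1$ and bounded from $H^1$ into $W^{1,3}$. Apply \eqref{eq:g1} to $u$ and to $I_h\tilde u$. Since $\Delta_1\ge L(u,s)-L(I_h\tilde u,s)$, we get
\begin{equation}\label{eq:PL1}
\|w\|_{A(s)}^2\le C(\Delta_1+h^2)+C(\omega^2+r_0^2)\|\sigma\|^2 .
\end{equation}

Next let $\chi=s-I_h\bar s\in V_h$. Then $\|\chi-\sigma\|\le Ch$ and $|\chi|+|a'(s)|\le Ca(s)^{1/2}$. Differentiate \eqref{eq:exp} in $s$, with $v=u-\bar u=v_\sigma+w$ fixed. By \eqref{eq:Q} and H\"older's inequality,
\begin{align*}
\partial_sL(u,s)[\chi]&=\fc(\sigma,\chi)+\int a'(s)\chi\big(\nabla\bar u\cdot\nabla v+\tfrac12|\nabla v|^2\big)\\
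&=Q(\sigma,\chi)+O\big(\|\chi\|\,\|w\|_{A(s)}+\|\chi\|\,\|\sigma\|^2+\|w\|_{A(s)}^2\big),\\
\partial_s^2L(u,s)[\chi,\chi]&\le C\big(\|\chi\|^2+\|w\|_{A(s)}^2\big).
\end{align*}
Use the competitor $s-t\chi$ with a small fixed $t>0$. The coercivity of $Q$ gives
\[
\|\sigma\|^2\le C\big(\Delta_2+\|w\|_{A(s)}^2+h^2\big).
\]
Insert \eqref{eq:PL1}, absorb its last term, and apply \eqref{eq:g2}.
\end{proof}

\begin{theorem}\label{thm:fem}
Let $f\in\cG$, let $(\bar u,\bar s)$ be the limit of \eqref{eq:AM}, and let $\theta\in[0,1)$. There are positive constants $k_0,h_0,\theta_0,C$ and $\rho<1$, independent of $h$, with the following property. If $h\le h_0$, $\theta_k\le\theta_0$ for $k<k_0$, and $\theta_k\le\theta$ for all $k$, then
\[
\|u_h^k-\bar u\|+\|s_h^k-\bar s\|\le C(\rho^k+h)\qquad\text{for all }k .
\]
\end{theorem}
\begin{proof}
Put $E_k=L(u_h^k,s_h^k)-L(\bar u,\bar s)$. The energy does not increase at any half-step, so the iterates are bounded in $H^1$, uniformly in $h$.

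Suppose that for some $k$,
\begin{equation}\label{eq:trap}
\|s_h^k-\bar s\|<r_0,\qquad E_k<cr_0^2,
\end{equation}
with $c$ from \eqref{eq:g2}. By convexity, $L(u_h^{k+1},\cdot)-L(\bar u,\bar s)\le E_k$ on the segment from $s_h^k$ to $s_h^{k+1}$. By \eqref{eq:g2}, this segment does not meet the sphere $\|s-\bar s\|=r_0$. Hence \eqref{eq:trap} persists. Now \eqref{eq:inexact} and Lemma~\ref{lem:PL} give
\[
E_k-E_{k+1}\ge(1-\theta)(\Delta_1+\Delta_2)(u_h^{k+1},s_h^k)\ge c'E_{k+1}-Ch^2 .
\]
Iterating, we find $\rho<1$ and $C_1$ such that
\begin{equation}\label{eq:rec}
E_{k+n}\le\rho^{2n}E_k+C_1h^2 .
\end{equation}
With \eqref{eq:g2}, this proves the theorem once \eqref{eq:trap} holds at $k=k_0$.

Choose $k_0\ge1$ so that the iterate $(u^{k_0},s^{k_0})$ of \eqref{eq:AM} satisfies both inequalities in \eqref{eq:trap}. We show by induction that, as $h,\theta_0\to0$, the first $k_0$ discrete iterates converge in $H^1$ to those of \eqref{eq:AM}. Each of them is within $C\theta_0^{1/2}$ of the exact discrete minimizer of its subproblem, so it suffices to consider these minimizers.

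Suppose that $s_h\to s$ in $H^1$ with $s\in X$, and let $u=U(s)$. Then $a(s_h)\to a(s)$ in $L^3$ and $\nabla I_hu\to\nabla u$ in $L^6$. So $A(s_h)I_hu-f\to0$ in $H^{-1}$, and the discrete minimizer tends to $u$.

Suppose that $u_h\to u$ in $H^1$ with $u\in W^{1,6}$, and let $s=S(u)$. Write $|\nabla u_h|^2-|\nabla u|^2=\nabla(u_h-u)\cdot\nabla(u_h+u)$. This gives
\[
|\langle K_{\gamma|\nabla u_h|^2}I_hs-1,\chi\rangle|\le o(1)\big(\|\chi\|+\|\chi\nabla u_h\|_2\big),\qquad\chi\in V_h .
\]
The last bracket is equivalent to the energy norm of the subproblem, so the discrete minimizer tends to $s$. The energy after this step is at most $L(u_h,I_hs)+C\theta_0$, which tends to $L(u,s)$. Thus \eqref{eq:trap} holds at $k_0$ for small $h$ and $\theta_0$.
\end{proof}

On uniformly refined meshes, the BPX preconditioner is spectrally equivalent to the $H^1$ inner product, uniformly in $h$, and is applied in $O(\dim V_h)$ operations \cite{BPX,DK}. We assume that the load vector of $f$ is given.

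\begin{corollary}\label{cor:nested}
Let $f\in\cG$. Run sufficiently many exact iterations on a sufficiently fine initial mesh. On each successive uniform refinement, run $n$ iterations, using one BPX-preconditioned steepest descent step per subproblem. If $n$ is a sufficiently large constant, the result on the mesh of size $h$ is within $Ch$ of $(\bar u,\bar s)$ in $H^1\times H^1$, and the total work is $O(\dim V_h)$.
\end{corollary}
\begin{proof}
Suppose that $\|s_h-I_h\bar s\|_\infty\le1$ and $\|\nabla(u_h-I_h\bar u)\|_3\le1$. Then the energy norms of both subproblems are uniformly equivalent to the $H^1$ norm. So one step satisfies \eqref{eq:inexact} with some $\theta<1$ that is independent of $h$. Take $\rho$ and $C_1$ from \eqref{eq:rec} for this $\theta$, and choose $n$ with $\rho^{2n}\le1/8$.

By Theorem~\ref{thm:fem} and \eqref{eq:rec}, the exact iterations on the initial mesh eventually satisfy \eqref{eq:trap} and have energy error at most $2C_1h^2$. If one level ends with this bound, the next level starts with error at most $8C_1h^2$ in terms of its own mesh size. By \eqref{eq:rec}, it ends with error at most $2C_1h^2$. Throughout that level the $H^1$ error is $O(h)$. By inverse inequalities, the two norms at the start of the proof are then $O(h^{1/2})$. They are at most $1$ if the initial mesh is fine enough, which justifies the use of $\theta$. The work over all levels is a geometric sum.
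\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

For the Ambrosio--Tortorelli model, noise in the image is enough to make alternating minimization avoid saddles and degenerate critical points. From any prescribed start, the method almost surely converges linearly to a strict local minimizer, and its preconditioned discretizations keep a linear rate under mesh refinement.

The constants, including the required fineness of the mesh, depend on the image and on the model parameters, and the proofs do not estimate them. The limit need not be a global minimizer. The assumption $\eta>0$ is used for ellipticity and to place the poles in \eqref{eq:series} off the real axis; the discrete model in \cite{DBS} has $\eta=0$, which is not covered. The proof of Proposition~\ref{prop:key} uses arbitrarily small spatial scales, so it leaves open whether saddles are avoided with probability one on a single fixed grid. It would also be interesting to treat the irreversibility constraint of phase field fracture, for which the iteration map is no longer analytic.

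\begin{thebibliography}{99}\small
\bibitem{AT} L. Ambrosio and V. M. Tortorelli. On the approximation of free discontinuity problems. \emph{Boll. Un. Mat. Ital. B} (7), 6:105--123, 1992.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{BMR} J.-F. Babadjian, V. Millot, and R. Rodiac. On the convergence of critical points of the Ambrosio--Tortorelli functional. \emph{Ann. Inst. H. Poincar\'e C}, 41, 2024.
\bibitem{BRR} J.-F. Babadjian, M. Rakovsky, and R. Rodiac. Critical points of the two-dimensional Ambrosio--Tortorelli functional with convergence of the phase-field energy. arXiv:2601.10875, 2026.
\bibitem{BMMS} G. C. Bento, B. S. Mordukhovich, T. S. Mota, and A. Soubeyran. Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850, 2026.
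\bibitem{Bou} B. Bourdin. Numerical implementation of the variational formulation for quasi-static brittle fracture. \emph{Interfaces Free Bound.}, 9:411--430, 2007.
\bibitem{BFM} B. Bourdin, G. A. Francfort, and J.-J. Marigo. Numerical experiments in revisited brittle fracture. \emph{J. Mech. Phys. Solids}, 48:797--826, 2000.
\bibitem{BPX} J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55:1--22, 1990.
\bibitem{BP} P. Brunovsk\'y and P. Pol\'a\v cik. The Morse--Smale structure of a generic reaction-diffusion equation in higher space dimension. \emph{J. Differential Equations}, 135:129--181, 1997.
\bibitem{BOS} S. Burke, C. Ortner, and E. S\"uli. An adaptive finite element approximation of a variational model of brittle fracture. \emph{SIAM J. Numer. Anal.}, 48:980--1012, 2010.
\bibitem{CM} D. Cioranescu and F. Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}. Birkh\"auser, 1997.
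\bibitem{DK} W. Dahmen and A. Kunoth. Multilevel preconditioning. \emph{Numer. Math.}, 63:315--344, 1992.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 22:561--606, 2022.
\bibitem{DBS} S. Deng, I. Ben Ayed, and H. Sun. A preconditioned alternating minimization framework for nonconvex and half quadratic optimization. arXiv:2107.13755, 2021.
\bibitem{DN} S. Durand and M. Nikolova. Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior. \emph{Appl. Math. Optim.}, 53:185--208, 2006.
\bibitem{GM} M. Giaquinta and L. Martinazzi. \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}. Edizioni della Normale, 2012.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
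\bibitem{Jen} M. A. Jendoubi. A simple unified approach to some convergence theorems of L. Simon. \emph{J. Funct. Anal.}, 153:187--202, 1998.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{LZT} Q. Li, Z. Zhu, and G. Tang. Alternating minimizations converge to second-order optimal solutions. In \emph{Proc. 36th International Conference on Machine Learning}, 2019.
\bibitem{Pal} K. J. Palmer. Exponential dichotomies, the shadowing lemma and transversal homoclinic points. \emph{Dynamics Reported}, 1:265--306, 1988.
\bibitem{SZ} L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.}, 54:483--493, 1990.
\bibitem{Sim} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118:525--571, 1983.
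\bibitem{Sma} S. Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87:861--866, 1965.
\end{thebibliography}

\end{document}
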